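# Unconstrained Linear Bandits in Every Norm: Banach–Mazur Distance and the Cost of Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits in which the learner may play any vector in $\mathbb R^d$, comparators are measured in an arbitrary norm, and an oblivious adversary chooses losses in the dual unit ball. For every norm, the minimax high-probability regret is $\widetilde\Theta(D\sqrt T)$, where $D$ is the Banach–Mazur distance to Euclidean space. We then consider comparators with $S$ segments. For every unconditional norm, the minimax switching regret is $\widetilde\Theta(D\sqrt T+\tau\sqrt{ST})$, where $\tau$ is the 2-convexity constant of the dual norm. The second term is necessary even with full information, so the price of bandit feedback is paid only once. For $\ell_p$ with $p\in[1,2]$ the rate is $(d^{1/p-1/2}+\sqrt S)\sqrt T$, compared with $\sqrt{dST}$ for a learner confined to the ball. One parameter-free algorithm attains these rates. The additive law fails without unconditionality: for the nuclear norm on $n\times n$ matrices and $S\le n^2$, the rate is $\widetilde\Theta(S^{3/8}\sqrt{nT})$. These characterizations hold for $T\ge4d^2S$.

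## 1 Introduction

We consider how geometry and non-stationarity determine the cost of bandit feedback. Luo, Zhang, Zhao and Zhou (2022) showed that the optimal switching regret of linear bandits on an $\ell_p$ ball, $p\in(1,2]$, is $\widetilde\Theta(\sqrt{dST})$. They also introduced switching regret for *unconstrained* linear bandits. There they obtained $\widetilde O(\max_k\|\mathring u_k\|_2\sqrt{dST})$ against comparators $\mathring u_1,\dots,\mathring u_S$, by learning a direction on the ball and a scale on the line.

This approach inherits the rate of the constrained problem, including its factor $\sqrt d$ and its multiplicative dependence on $\sqrt S$. Constrained lower bounds do not justify either factor, because an unconstrained learner can recover earlier losses by raising its stakes. This leads to our question: *which property of a norm determines the regret of unconstrained linear bandits, and how much does switching add?*

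We answer the first part for every norm. We answer the second for every unconditional norm, meaning one invariant under sign changes of coordinates, and for the nuclear norm when $S\le n^2$. The table lists minimax high-probability rates against oblivious losses, up to logarithmic factors.

| Comparator norm | Static regret | Regret with $S$ segments |
|---|---|---|
| Any | $D\sqrt T$ | between $(D+\sqrt S)\sqrt T$ and $D\sqrt{ST}$ |
| Unconditional | $D\sqrt T$ | $D\sqrt T+\tau\sqrt{ST}$ |
| $\ell_p$, $1\le p\le2$ | $d^{1/p-1/2}\sqrt T$ | $(d^{1/p-1/2}+\sqrt S)\sqrt T$ |
| $\ell_p$, $2\le p\le\infty$ | $d^{1/2-1/p}\sqrt T$ | $d^{1/2-1/p}\sqrt{ST}$ |
| Nuclear, $n\times n$, $S\le n^2$ | $\sqrt{nT}$ | $S^{3/8}\sqrt{nT}$ |

In particular, static regret does not determine switching regret. The $\ell_1$ norm on $\mathbb R^n$, the nuclear norm, and the $\ell_\infty$ norm on $\mathbb R^n$ all have static regret $\sqrt{nT}$. For $S\le n$, switching multiplies it by $1$, $S^{3/8}$ and $S^{1/2}$, respectively.

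Section 3 develops a recipe for upper and lower bounds. Section 4 applies it to general and unconditional norms, and Section 5 treats the nuclear norm.

**High-level ideas.** A learner that reinvests its gains needs to find a significant trend only once. Its profit is then exponential in the strength of the evidence, whereas a comparator's profit is linear in it. Regret is therefore governed by the largest trend that can be hidden from a learner making one linear measurement per round.

For upper bounds, we combine $\widetilde O(T)$ base algorithms, each betting on one fixed random direction during one time window. Heavy-tailed directions let the chances of detection add up across windows.

For the general lower bound, Gaussian noise is unsuitable, since it may have a much larger norm than other noise with the same covariance. We build the noise from contact points of an optimal ellipsoid. We then smooth it so that a real-valued observation reveals little about the hidden trend.

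**Related work.** Van der Hoeven, Cutkosky and Luo (2020) introduced unconstrained linear bandits, building on Cutkosky and Orabona (2018). Rumi et al. (2026) obtained the $\widetilde O(\sqrt{dST})$ rate of Luo et al. without knowing $S$. Jacobsen et al. (2026) proved high-probability and path-length bounds, again with a factor $\sqrt d$, and conjectured that this factor is necessary for static regret. Changing coordinates in these Euclidean bounds gives $\widetilde O(D\sqrt{dST})$ for a general norm. The case $D=1$ of our result shows that oblivious losses cannot force the factor $\sqrt d$. The last two works also allow adaptive losses, which we do not.

For constrained learners, the dependence on geometry was studied by Shamir (2015) and Bubeck, Cohen and Li (2018). Zhang (2026) uses obliviousness to adapt to unknown $S$ in multi-armed bandits. With full information, rates in general norms are governed by martingale type (Srebro, Sridharan and Tewari, 2011). Theorem 6 identifies the corresponding invariant for unconstrained bandits.

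We borrow several tools:

- Reward–regret duality and betting come from McMahan and Orabona (2014) and Orabona and Pál (2016).
- Dyadic windows come from Daniely et al. (2015), and random time-sharing between base algorithms from Rumi et al. (2026).
- Our directions adapt the sketches of Alon et al. (1999), Andoni et al. (2011) and Li et al. (2014).
- Our lower bounds use chi-square contraction, as in Acharya et al. (2020), and moment matching, as in Diakonikolas et al. (2017). Factorization through Hilbert space plays a related role in local privacy (Edmonds et al., 2020).

## 2 Problem Setup and Notations

**Problem setup.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. Before play, the adversary chooses an *admissible* sequence $\ell_1,\dots,\ell_T$, meaning that $\|\ell_t\|_*\le1$. In round $t$ the learner chooses $x_t\in\mathbb R^d$ and observes only $\langle\ell_t,x_t\rangle$. Its profit and regret are
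$$G_t=-\sum_{s\le t}\langle\ell_s,x_s\rangle,\qquad \mathrm{Reg}_t(u_{1:t})=\sum_{s\le t}\langle\ell_s,x_s-u_s\rangle .$$
A comparator has $S$ segments if it equals $\mathring u_k$ on $\mathcal I_k$, for a partition of time into intervals $\mathcal I_1,\dots,\mathcal I_S$.

An algorithm *achieves* $R$ if, on every admissible sequence, the following holds with probability at least $0.99$: we have $\mathrm{Reg}_t\le R$ for all $t\le T$ and all comparators in the unit ball with at most $S$ segments. Let $\mathcal R_{S,T}$ be the infimum of achievable $R>0$.

A guarantee at time $T$ alone, with failure probability $1/(100T)$, implies this one, because the adversary may set all losses after round $t$ to zero. Our lower bounds therefore apply to such guarantees too.

We use high probability because expected regret cannot distinguish the two feedback models in this setting.

**Proposition 1.** *Let a full-information algorithm play continuous functions of the past losses. For every $\epsilon>0$, some bandit algorithm has expected total loss within $\epsilon$ of that algorithm's total loss on every admissible sequence.*

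The proof, in Appendix A.1, uses enormous bets made with tiny probability.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm. The Banach–Mazur distance $D$ is the least number such that, after a linear change of coordinates on actions and the dual change on losses,
$$\|u\|\le|u|\le D\|u\|,\qquad\text{equivalently}\qquad|\ell|\le\|\ell\|_*\le D|\ell|. \tag{1}$$
Always $D\le\sqrt d$. For $\ell_p$ we have $D=d^{|1/p-1/2|}$, and for the nuclear norm $D=\sqrt n$ (Tomczak-Jaegermann, 1989).

For an interval $I$, put
$$L_I=\sum_{s\in I}\ell_s,\qquad V_{I,i}=1+\sum_{s\in I}\ell_{s,i}^2 .$$
For upper bounds we pad $T\ge2$ to a power of two and set $H=1+\log_2T$. A *window* is a dyadic interval $\{jb+1,\dots,(j+1)b\}\subseteq[T]$, where $b$ is a power of two. Let $\mathcal W_t$ be the set of windows inside $[t]$. Every interval $I$ is a disjoint union of windows, with at most two of each length. These windows satisfy $\sum_W\sqrt{|W|}\le7\sqrt{|I|}$.

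The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides polylogarithmic factors in $T$, $d$ and the comparator norms.

## 3 Betting on Sketches: A Recipe

We work in the coordinates (1), so that $|\ell_t|\le1$. Given a budget $\epsilon>0$ and a failure probability $\delta\in(0,1)$, set
$$m=\Big\lceil16\log\frac{4T}\delta\Big\rceil,\quad N=2mH,\quad B=\sqrt{2\log\frac{4NT}\delta},\quad w_0=\frac{\epsilon}{2Tm}.$$

> **Algorithm 1.** For every window $W$, of length $b$, create $m$ base algorithms. Each has wealth $w=w_0$, betting fraction $\lambda=1/(2B\sqrt b)$, and its own *probe* $z\in\mathbb R^d$ with
> $$z_i=\sigma_i\min\{\sqrt b,\;U_i^{-1/2}\}.$$
> The $\sigma_i$ are uniform signs, the $U_i$ are uniform on $(0,1)$, and all are independent.
>
> In round $t$:
> 1. With probability $1/2$, declare the round *spare* and play $0$.
> 2. Otherwise, choose uniformly one of the $mH$ base algorithms whose window contains $t$. Play its bet $x_t=\lambda wz$, and update its wealth by $w\leftarrow w-\langle\ell_t,x_t\rangle$.

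Each active base algorithm is chosen with probability $1/N$. The spare rounds will be used in Section 5. If probes are drawn when first needed, a round takes $O(d)$ time. The analysis has three steps.

**Step 1: measure the evidence.** For $A>0$, let $J_W(A)=\{i:|L_{W,i}|\ge A\sqrt{V_{W,i}}\}$. Say that level $A$ is *reached* at time $t$ if
$$\text{(a)}\ \ \max_{W\in\mathcal W_t}\frac{|L_W|^2}{|W|}\ge A^2\qquad\text{or}\qquad\text{(b)}\ \ \sum_{W\in\mathcal W_t}\ \sum_{i\in J_W(A)}\frac{L_{W,i}^2}{|W|}\ge A^2 .$$
Let $A_t$ be the largest level reached, or $0$ if there is none. The maximum exists because the inequalities are non-strict. It is a deterministic function of the losses and is nondecreasing in $t$. Condition (b) pools evidence across windows, which will make the cost of switching additive.

**Step 2: turn evidence into profit.** Put $K=4BN=O(\log^{5/2}(T/\delta))$ and $\omega=w_0\delta/(4eT)$.

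**Lemma 2.** *With probability at least $1-\delta$, Algorithm 1 has $G_t\ge\omega e^{A_t/K}-\epsilon$ for all $t\le T$.*

**Step 3: bound the comparator's profit.** For a comparator on $[t]$, let $\Phi=\min\{\Phi_1,\Phi_2\}$, where
$$\Phi_1=\sum_k|\mathring u_k|\sqrt{|\mathcal I_k|},\qquad \Phi_2=\sum_{k}\sum_i|\mathring u_{k,i}|\sqrt{V_{\mathcal I_k,i}}+\Big(\sum_{s\le t}|u_s|^2\Big)^{1/2}.$$

**Lemma 3.** *Every comparator satisfies $-\sum_{s\le t}\langle\ell_s,u_s\rangle\le7HA_t\Phi$.*

For $a,A\ge0$ we have $aA-\omega e^{A/K}\le aK\log(1+aK/\omega)$. The two lemmas therefore give the following guarantee.

**Theorem 4.** *With probability at least $1-\delta$, simultaneously for all $t\le T$ and all comparators, with any norms and any number of segments, Algorithm 1 satisfies*
$$\mathrm{Reg}_t\le\epsilon+7HK\Phi\,\log\big(1+7HK\Phi/\omega\big).$$

Exponentially large bets are unnecessary against unit-ball comparators, since the learner can stop playing once its profit reaches $T$.

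**The converse.** Call a distribution over admissible sequences *fair* if the losses are independent and each is symmetric about the origin. A learner that controls its losses cannot reliably profit from a fair distribution, or from one that looks fair.

**Lemma 5.** *Let $P_0$ be fair, and let $P_1$ be any distribution over admissible sequences. Suppose that:*

1. *for every deterministic algorithm, the laws of its feedback under $P_0$ and $P_1$ are within total variation distance $0.1$;*
2. *under $P_1$, with probability at least $1/4$, some unit-ball comparator with at most $S$ segments has profit at least $\Gamma$.*

*Then $\mathcal R_{S,T}\ge\Gamma/10$.*

The three lemmas are proved in Appendix A.

## 4 Optimal Regret in General Norms

### 4.1 Static regret for every norm

By (1), $\Phi_1\le D\sum_k\|\mathring u_k\|\sqrt{|\mathcal I_k|}$. This estimate replaces the norm by its best Euclidean approximation and discards everything else about it. Our main theorem says that, for static regret, no algorithm does substantially better.

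**Theorem 6.** *For every norm on $\mathbb R^d$ and every $T\ge d^2$,*
$$c\,D\sqrt{\frac{T}{\log(2ed)}}\ \le\ \mathcal R_{1,T}\ \le\ \widetilde O(D\sqrt T).$$
*Moreover, for every $T$, Algorithm 1 has regret $\widetilde O\big(1+D\sum_k\|\mathring u_k\|\sqrt{|\mathcal I_k|}\big)$ against all comparators simultaneously, with probability at least $0.99$.*

Thus, up to logarithms, a family of norms admits dimension-free $\sqrt T$ regret exactly when it stays close to Hilbert space. Also, no norm forces more than $\widetilde O(\sqrt{dT})$.

The lower bound uses the optimality of the coordinates (1). It yields a distribution of comparators with Euclidean length $D$ and a distribution of admissible losses with proportional second moments. We use the losses as noise and tilt them towards a random comparator. Proportionality ensures that no query direction is especially informative. The proof is in Appendix B.2.

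### 4.2 Switching regret for unconditional norms

For an unconditional norm, define
$$\tau=\max\Big\{\big\|\big(\sqrt{\mathbb E y_i^2}\big)_{i\le d}\big\|_*\ :\ y\text{ is a random vector with }\|y\|_*\le1\Big\}.$$
This is the 2-convexity constant of the dual norm. For $\ell_p$ with $p\le2$, Minkowski's inequality gives $\tau=1$. For $p\ge2$ we have $\tau=d^{1/2-1/p}$, attained by a uniformly random basis vector.

**Theorem 7.** *For every unconditional norm on $\mathbb R^d$ and all $T\ge4d^2S$,*
$$\mathcal R_{S,T}=\widetilde\Theta\big(D\sqrt T+\tau\sqrt{ST}\big).$$
*Algorithm 1 attains this rate without knowing $S$.*

The two terms correspond to the two parts of $\Phi_2$; see Appendix B.3. In constrained problems, concatenating $S$ hard instances multiplies the regret by $\sqrt S$. That argument fails here, because detecting the trend in a single instance pays for all the others.

## 5 Extension to the Nuclear Norm

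Now let comparators be $n\times n$ matrices with the nuclear norm. Then $d=n^2$, and losses have operator norm at most one.

A rank-one trend with random singular vectors is unlikely to align with any given query. The adversary can also cancel its effect on second moments. A trend of relative strength $\alpha$ then first appears in fourth moments, at order $\alpha^4$. Since $S$ segments reveal a change of order $S^{-1/2}$, this suggests the threshold $\alpha=S^{-1/8}$ and regret $\alpha\sqrt{nST}$.

To attain this rate, we bet on fourth moments in the spare rounds. For each window length $b$, set
$$N_b=T/b,\quad S_b=\min\{2S,N_b\},\quad E_b=nN_b+n^2\sqrt{N_b},\quad\beta_b=\Big(\frac{S_b}{b^2E_b}\Big)^{3/4}.$$

> **Algorithm 2.** Run Algorithm 1 with $\epsilon=1$ and $\delta=1/200$ on the losses $\ell_t/\sqrt n$, by dividing its plays by $\sqrt n$.
>
> For each window $W$, draw independent uniform sign vectors $g_1,g_2,h_1,h_2\in\{\pm1\}^n$. Define
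> $$z_{W,1}=g_1h_1^\top,\quad z_{W,2}=g_2h_1^\top,\quad z_{W,3}=g_2h_2^\top,\quad z_{W,4}=g_1h_2^\top,$$
> and initialize four counters $X_{W,j}=0$. In a spare round $t$:
> 1. Choose uniformly one of the $4H$ pairs $(W,j)$ with $t\in W$.
> 2. Let $a=\beta_{|W|}\prod_{j'\ne j}X_{W,j'}$. Play $-az_{W,j}$ if $a\neq0$, and $z_{W,j}/(nT)$ otherwise.
> 3. Recover $\langle z_{W,j},\ell_t\rangle$ from the feedback and add it to $X_{W,j}$.

**Theorem 8.** *For the nuclear norm on $\mathbb R^{n\times n}$ and all $T\ge4n^4S$,*
$$\widetilde\Omega\big(S^{3/8}\sqrt{nT}\big)\le\mathcal R_{S,T}\le\widetilde O\big(S^{3/8}\sqrt{nT}+n^{1/4}\sqrt{ST}\big).$$
*In particular, $\mathcal R_{S,T}=\widetilde\Theta(S^{3/8}\sqrt{nT})$ for $S\le n^2$.*

The proof is in Appendix C. Unlike Algorithm 1, Algorithm 2 uses the value of $S$.

## 6 Conclusion and Discussions

The distance to Hilbert space determines the static regret of unconstrained linear bandits against oblivious losses. Switching regret depends on finer geometry: its cost is additive for unconditional norms and has exponent $3/8$ for the nuclear norm. We have not determined the switching rate for every norm, or for the nuclear norm when $S>n^2$. Our characterizations also leave out short horizons and adaptive adversaries, and we have not optimized the logarithmic factors.

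## Appendix A. Omitted Details for Sections 2 and 3

### A.1 Proof of Proposition 1

By the Stone–Weierstrass theorem, the play in round $t$ is uniformly within $\epsilon/T$, in the norm $\|\cdot\|$, of a finite sum
$$\sum_j v_{t,j}\exp\Big(\sum_{s<t}\langle z_{t,j,s},\ell_s\rangle\Big),\qquad v_{t,j},z_{t,j,s}\in\mathbb R^d.$$
Let $M$ be the total number of terms over all rounds. The bandit algorithm picks one term $(t,j)$ uniformly. In rounds $s<t$ it plays $\pm z_{t,j,s}$ with random signs, at zero expected cost. In round $t$ it plays $M$ times the chosen term, which it can now compute. Afterwards it plays zero. Averaging over $(t,j)$ proves the claim. ∎

### A.2 Proof of Lemma 2

**Wealth stays positive.** Given the magnitudes of a probe's coordinates, $\langle z,\ell_s\rangle$ is a Rademacher sum of variance at most $b$. Let $\mathcal E$ be the event that $\lambda|\langle z,\ell_s\rangle|\le1/2$ for every base algorithm and every round in its window. Hoeffding's inequality gives
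$$\Pr(\mathcal E)\ge1-2NTe^{-B^2/2}=1-\delta/2.$$
On $\mathcal E$ all wealths are positive. The initial wealths sum to at most $\epsilon$, so $G_t\ge w-\epsilon$ for the current wealth $w$ of any base algorithm.

**Some probe is good.** Fix $t$ and put $A=A_t$. If $A=0$, all losses so far vanish and the claim is trivial. Assume $A>0$.

For a probe $z$ of a window $W\in\mathcal W_t$ of length $b$, let $Q=\sum_{s\in W}\langle z,\ell_s\rangle^2$. Call the probe *good* if
$$\langle z,L_W\rangle\le-A\sqrt b/2\qquad\text{and}\qquad Q\le32bH.$$
Note that $|z_i|\ge1$ and $\mathbb Ez_i^2=1+\log b\le H$.

Suppose that (a) holds, witnessed by $W$. Given the magnitudes, $\langle z,L_W\rangle$ is a Rademacher sum with variance at least $A^2b$. Its fourth moment is at most three times its squared variance. By Paley–Zygmund and symmetry, the first condition holds with probability at least $3/32$. Since $\mathbb EQ\le bH$, the second fails with probability at most $1/32$. Each probe of $W$ is therefore good with probability at least $1/16$.

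Suppose instead that (a) fails, so that (b) holds. For $W\in\mathcal W_t$, write $J=J_W(A)$ and define
$$p_i=\frac{L_{W,i}^2}{A^2b}\quad(i\in J),\qquad p_W=\sum_{i\in J}p_i.$$
Then $p_W<1$, $\sum_Wp_W\ge1$, and $p_i\ge V_{W,i}/b\ge1/b$.

Consider a window with $p_W>0$. Let $F$ be the event that $U_i\le p_i$ for some $i\in J$. Then $\Pr(F)\ge1-e^{-p_W}\ge p_W/2$. On $F$, some term satisfies $|z_iL_{W,i}|\ge A\sqrt b$. Given the magnitudes, this term is negative and the sum of the other terms is nonpositive with probability at least $1/4$.

Next, $F$ is the union of an event independent of $U_i$ and, when $i\in J$, the event $\{U_i\le p_i\}$. Hence $\mathbb E[z_i^2\mathbf 1_F]\le H(\Pr(F)+\mathbf 1\{i\in J\})$. Averaging over the signs gives
$$\mathbb E[Q\mathbf 1_F]=\sum_i(V_{W,i}-1)\,\mathbb E[z_i^2\mathbf 1_F]\le H\big(b\Pr(F)+bp_W\big)\le3bH\Pr(F).$$
Thus $\Pr(Q>32bH\mid F)\le3/32$. The probe is good with probability at least $(1/4-3/32)\,p_W/2\ge p_W/16$.

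The probes are independent. In both cases, the probability that none is good is at most $e^{-m/16}\le\delta/(4T)$.

**A good probe makes a profit.** Condition on probes for which $\mathcal E$ holds and a good probe exists, and fix the first good one. Put $r_s=\lambda\langle z,\ell_s\rangle$, and let $w$ be its owner's wealth at the end of $W$. The owner is selected independently in each round with probability $1/N$. Since $(1-r)^{-1}\le1+r+2r^2$ for $r\le1/2$,
$$\mathbb E\frac{w_0}{w}\le\exp\Big(\frac1N\sum_{s\in W}(r_s+2r_s^2)\Big)\le\exp\Big(-\frac A{4BN}+\frac{16H}{B^2N}\Big)\le e^{1-A/K}.$$
By Markov's inequality, $w\ge\omega e^{A/K}$ except with probability $\delta/(4T)$. A union bound over $t$ completes the proof. ∎

### A.3 Proof of Lemma 3

Take $A>A_t$, so that both (a) and (b) fail. Split every segment into windows, with at most two of each length. Let $u_W$ be the comparator's value on $W$. Its profit is $-\sum_W\langle u_W,L_W\rangle$, which is at most $7A\Phi_1$ because (a) fails.

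For the other bound, each segment uses at most $2H$ windows. The coordinates outside $J_W(A)$ therefore contribute at most $2HA\sum_{k,i}|\mathring u_{k,i}|\sqrt{V_{\mathcal I_k,i}}$. By Cauchy–Schwarz and the failure of (b), the remaining coordinates contribute at most
$$\Big(\sum_W|W|\,|u_W|^2\Big)^{1/2}\Big(\sum_W\sum_{i\in J_W(A)}\frac{L_{W,i}^2}{|W|}\Big)^{1/2}\le A\Big(\sum_{s\le t}|u_s|^2\Big)^{1/2}.$$
Let $A$ decrease to $A_t$. ∎

### A.4 Proof of Lemma 5

Suppose that an algorithm achieves $R>0$. Under $P_0$, the increment $\Delta_t=G_t-G_{t-1}$ is symmetric given the past and the algorithm's randomness.

Let $\kappa$ be the first round in which $|\Delta_t|>R+G_{t-1}$. Before $\kappa$ we have $R+G_t\ge0$. Given $\kappa\le T$, the increment $\Delta_\kappa$ is negative with probability $1/2$. In that case $G_\kappa<-R$, which violates the guarantee against the zero comparator. Hence $P_0(\kappa\le T)\le0.02$.

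The variable $R+\sum_{t\le T}\Delta_t\mathbf 1\{t<\kappa\}$ is nonnegative. Its summands are bounded and symmetric, so its mean is $R$. Markov's inequality gives $P_0(G_T\ge9R)\le0.1+0.02$.

Since $G_T$ is a function of the feedback, the first assumption gives $P_1(G_T\ge9R)\le0.22$. As $0.22+0.01<1/4$, with positive probability under $P_1$ the guarantee holds, $G_T<9R$, and some comparator earns at least $\Gamma$. Therefore $\Gamma\le10R$. ∎

## Appendix B. Omitted Details for Section 4

### B.1 Lower bounds from fair losses

**Lemma 9.** *For every norm and $T\ge S$, we have $\mathcal R_{S,T}\ge c\sqrt{ST}$. For an unconditional norm and $T\ge4d^2S$, we have $\mathcal R_{S,T}\ge c\tau\sqrt{ST}$.*

*Proof.* Use $S$ blocks $\mathcal I_k$ of length $b=\lfloor T/S\rfloor$, followed by zero losses. We prove the second claim first.

By Carathéodory's theorem, $\tau$ is attained by a distribution with at most $d+1$ atoms $y^j$, with weights $\pi_j$. Choose $u$ with nonnegative coordinates such that $\|u\|=1$ and $\sum_iu_i\sqrt{\mathbb Ey_i^2}=\tau$.

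In each block, use $y^j$ in $\lceil b\pi_j/2\rceil$ rounds and zero in the others. This is possible because $b\ge2(d+1)$. Multiply every loss by an independent uniform sign. The resulting distribution is fair.

By changing the signs of the coordinates of $u$ in each block, a comparator earns $Z=\sum_{k,i}u_i|L_{\mathcal I_k,i}|$. Put
$$M=\sum_{k,i}u_i\big(\mathbb EL_{\mathcal I_k,i}^2\big)^{1/2}\ge S\tau\sqrt{b/2}.$$
Khintchine's inequality gives $\mathbb EZ\ge M/\sqrt2$, and Minkowski's inequality gives $\mathbb EZ^2\le M^2$. By Paley–Zygmund, $Z\ge M/(4\sqrt2)$ with probability at least $9/32$. Apply Lemma 5 with $P_1=P_0$.

For a general norm, take $\ell_t=\sigma_ty$ with $\|y\|_*=1$ and independent uniform signs $\sigma_t$. The same argument applies to $Z=\sum_k|\sum_{t\in\mathcal I_k}\sigma_t|$ and $M=S\sqrt b$. ∎

Since $P_1=P_0$, these bounds also hold with full information.

### B.2 Proof of Theorem 6

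The upper bounds follow from Theorem 4 with $\epsilon=1$ and $\delta=0.01$. For the lower bound, work in the coordinates (1), and let $\mathcal B_*$ be the dual unit ball. We use two known results.

- **Ader's decomposition** (Grundbacher and Kobos, 2025, Theorem 1.2). Because $D$ is optimal in (1), there are finitely supported probability measures $\mu_0$ on $\{u:\|u\|=1,\ |u|=D\}$ and $\nu_0$ on $\{y:\|y\|=|y|=1\}$ such that $\mathbb E_{\mu_0}uu^\top=D^2\,\mathbb E_{\nu_0}yy^\top$.
- **Optimal design** (Kiefer and Wolfowitz, 1960). There is a finitely supported probability measure $\nu_1$ on $\mathcal B_*$ whose second-moment matrix $\Sigma_1$ is invertible and satisfies $y^\top\Sigma_1^{-1}y\le d$ for all $y\in\mathcal B_*$.

The measure $\nu_0$ is also supported in $\mathcal B_*$. Indeed, for $y$ in its support, choose $f$ with $\|f\|_*=\langle f,y\rangle=1$. Then $|f|\le1=|y|$, which forces $f=y$.

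**The tilt.** Let $\nu=(\nu_0+\nu_1)/2$ and $\Sigma=\mathbb E_\nu yy^\top$. Then $y^\top\Sigma^{-1}y\le2d$ on $\mathcal B_*$, and $\mathbb E_{\mu_0}uu^\top\preceq2D^2\Sigma$.

By Markov's inequality, the event $u^\top\Sigma^{-1}u\le4dD^2$ has $\mu_0$-probability at least $1/2$. Let $\mu$ be $\mu_0$ conditioned on this event, so that $\mathbb E_\mu uu^\top\preceq4D^2\Sigma$.

Define $a_u(y)=u^\top\Sigma^{-1}y/D$. For $u$ in the support of $\mu$, for $y\in\mathcal B_*$, and for every function $k$,
$$|a_u(y)|\le3d,\qquad\mathbb E_\nu[a_u(y)y]=u/D,\qquad\mathbb E_{u\sim\mu}\big(\mathbb E_\nu[a_u(y)k(y)]\big)^2\le4\,\mathbb E_\nu k^2. \tag{2}$$
The first statement is Cauchy–Schwarz, and the second is immediate. For the third, put $v=\mathbb E_\nu[k(y)y]$. The left side is at most $4v^\top\Sigma^{-1}v$, and
$$v^\top\Sigma^{-1}v=\mathbb E_\nu[k(y)\,y^\top\Sigma^{-1}v]\le(\mathbb E_\nu k^2)^{1/2}(v^\top\Sigma^{-1}v)^{1/2}.$$

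**The loss distributions.** Under $P_0$, the losses are independent copies of
$$\ell=(\gamma y+\xi)/2,$$
where $y\sim\nu$, $\gamma$ is uniform on $[-1,1]$, $\xi$ is uniform on $\mathcal B_*$, and the three are independent. This distribution is admissible and fair.

Set $\eta=1/(20\sqrt{T\log(2ed)})$. Under $P_u$, reweight the law of each triple $(y,\gamma,\xi)$ by the density $1-\eta a_u(y)\operatorname{sgn}\gamma$. Since $T\ge d^2$, this density is at least $1/2$. Let $P_1$ be the mixture of the $P_u$ over $u\sim\mu$.

**Information in one observation.** Fix a query $x\ne0$, and rescale it so that $\|x\|=1$. The feedback is equivalent to
$$o=\gamma\langle x,y\rangle+\langle x,\xi\rangle\in[-2,2].$$
The density $h$ of $\langle x,\xi\rangle$ is even and log-concave. The body $\mathcal B_*$ contains the two cones that join its central section to points with $\langle x,\cdot\rangle=\pm1$. Hence $h(r)\ge h(0)(1-|r|)^{d-1}$ for $|r|<1$. Integrating gives $h\le h(0)\le d/2$.

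Let $f_y$ be the density of $o$ given $y$ under $P_0$. It is even, log-concave and at most $d/2$. Being even and unimodal, it also satisfies $f_y(o)\le1/(2|o|)$. Consequently,
$$\int\max_yf_y(o)\,do\le\int_{-2}^2\min\Big\{\frac d2,\frac1{2|o|}\Big\}\,do=\log(2ed). \tag{3}$$

The densities of $o$ under $P_0$ and $P_u$ are
$$p_0=\mathbb E_\nu f_y,\qquad p_u=p_0-\eta\,\mathbb E_\nu[a_u(y)k_y],$$
where $k_y(o)=\mathbb E_\gamma[\operatorname{sgn}(\gamma)\,h(o-\gamma\langle x,y\rangle)]$. We have $|k_y|\le f_y$ and $p_u\ge p_0/2$. Applying (2) for each $o$, and then (3), gives
$$\mathbb E_\mu\mathrm{KL}(p_0\|p_u)\le\mathbb E_\mu\int\frac{(p_0-p_u)^2}{p_u}\le8\eta^2\int\frac{\mathbb E_\nu f_y^2}{\mathbb E_\nu f_y}\le8\eta^2\log(2ed).$$

**Information in the whole game.** Apply the chain rule to the divergence between the feedback laws under $P_0$ and $P_u$, in this order. The queries in the resulting sum are distributed according to $P_0$, which does not depend on $u$. We may therefore average over $u$ inside each term.

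By convexity, the divergence between the feedback laws under $P_0$ and $P_1$ is at most $8T\eta^2\log(2ed)=0.02$. Pinsker's inequality bounds their total variation distance by $0.1$.

**The comparator's profit.** By (2), the mean loss under $P_u$ is $-\eta u/(4D)$. Since $|u|=D$, the profit of $u$ has mean $g=\eta DT/4$. Its variance is at most $T$.

If $g\ge4\sqrt T$, Chebyshev's inequality shows that this profit is at least $g/2$ with probability at least $3/4$. Lemma 5 then gives $\mathcal R_{1,T}\ge g/20$. Otherwise, Lemma 9 gives $\mathcal R_{1,T}\ge c\sqrt T\ge cg/4$. Both cases prove the theorem. ∎

### B.3 Proof of Theorem 7

The lower bound follows from $\mathcal R_{S,T}\ge\mathcal R_{1,T}$, Theorem 6 and Lemma 9.

For the upper bound, take a quadratic form with $\|u\|^2\le u^\top Qu\le D^2\|u\|^2$. Averaging it over all sign changes preserves these inequalities and makes $Q$ diagonal. Thus (1) can be attained by rescaling coordinates, which preserves unconditionality and $\tau$.

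In these coordinates, every $u$ with $\|u\|\le1$ and every interval $I$ satisfy
$$\sum_i|u_i|\sqrt{V_{I,i}}\le\sum_i|u_i|+\sum_i|u_i|\Big(\sum_{s\in I}\ell_{s,i}^2\Big)^{1/2}\le\sqrt d\,D+\tau\sqrt{|I|}.$$
The last step applies the definition of $\tau$ to a uniformly random loss from $I$. Since $D\le\sqrt d$, we obtain
$$\Phi_2\le dS+\tau\sqrt{ST}+D\sqrt T.$$
Finally, $dS\le\sqrt{ST}$ and $\tau\ge1$, so Theorem 4 gives the claim. ∎

## Appendix C. Omitted Details for Section 5

### C.1 Proof of the upper bound in Theorem 8

Write $\Pi_W(t)=\prod_{j=1}^4X_{W,j}$ for the product of the counters after round $t$. A spare round with $a\ne0$ earns exactly the resulting change in $\beta_{|W|}\Pi_W$. A spare round with $a=0$ leaves this product unchanged and loses at most $1/T$. The profit from spare rounds up to time $t$ is therefore at least
$$\sum_W\beta_{|W|}\Pi_W(t)-1.$$

**Reduction to small Frobenius norms.** Let $A_t$ be the evidence for the losses $\ell_t/\sqrt n$. Except with probability $1/200$, Lemma 2 bounds the profit from the non-spare rounds. Put $\bar A=K\log(4T^9/\omega)=\widetilde O(1)$.

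We have $\beta_b\le1$, $|\Pi_W|\le(nT)^4$ and $n\le T$. The spare rounds thus never lose more than $2T^9+1$, and a comparator never earns more than $T$. On the event of Lemma 2, the regret is nonpositive whenever $A_t>\bar A$.

It remains to consider the deterministic set of times with $A_t\le\bar A$. Fix such a time $t$ and a window $W$ of length $b$. Write $L=L_{W\cap[t]}$. Splitting $W\cap[t]$ into windows gives $|L|\le7\bar A\sqrt{nb}$.

**The mean.** Each pair $(W,j)$ receives a given round of $W$ with probability $q=1/(8H)$, and no round goes to two pairs. Averaging over the assignments and the sign vectors gives
$$\mathbb E\,\Pi_W(t)=q^4\sum_{\substack{t_1,\dots,t_4\in W\cap[t]\\\text{distinct}}}\operatorname{tr}\big(\ell_{t_1}\ell_{t_2}^\top\ell_{t_3}\ell_{t_4}^\top\big).$$
Without the distinctness requirement, the sum equals $\|L\|_{S_4}^4$, where $\|\cdot\|_{S_4}$ is the Schatten 4-norm. By inclusion–exclusion, the difference is a fixed linear combination of unrestricted sums in which some indices are identified.

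Such a sum has $j\le2$ unidentified indices and at most $(4-j)/2$ groups of identified ones. Summing over an unidentified index produces a factor $L$ or $L^\top$. Since $\|\ell_s\|_{S_4}\le n^{1/4}$, Hölder's inequality for Schatten norms bounds the sum in absolute value by $\|L\|_{S_4}^j(nb^2)^{(4-j)/4}$. Young's inequality now gives
$$\mathbb E\,\Pi_W(t)\ge\tfrac12q^4\|L\|_{\rm op}^4-Cnb^2. \tag{4}$$

**The fluctuations.** Each counter has the form $g^\top Mh$. Here $M=qL+\sum_s(\chi_s-q)\ell_s$, and the $\chi_s$ are independent Bernoulli variables with mean $q$.

For $k\ge2$, symmetrization and the Khintchine–Kahane inequality give $(\mathbb E|M|^k)^{1/k}\le|L|+C\sqrt{knb}$. Applying the same inequality to $g$ and to $h$ yields
$$\|X_{W,j}\|_{L^k}\le Ck^{3/2}\bar A\sqrt{nb}.$$
Take $k=\lceil\log(200TH)\rceil$. Hölder's inequality then gives $\|\Pi_W(t)\|_{L^k}=\widetilde O(n^2b^2)$.

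For a fixed length $b$, the $N_b$ products are independent. By symmetrization, Khintchine and Minkowski, their centered sum has $L^k$ norm $\widetilde O(n^2b^2\sqrt{N_b})$. It exceeds $e$ times its $L^k$ norm in absolute value with probability at most $e^{-k}$.

Combine this with (4) and a union bound. Except with probability $1/200$, for every $b$ and every $t$ with $A_t\le\bar A$,
$$\sum_{|W|=b}\Pi_W(t)\ge\frac{q^4}2\sum_{W\in\mathcal W_t,\ |W|=b}\|L_W\|_{\rm op}^4-\widetilde O(b^2E_b). \tag{5}$$

**The regret.** Split the comparator's segments into windows. At most $S_b$ of them have length $b$, and the comparator earns at most $\|L_W\|_{\rm op}$ on each. For $x\ge0$ and $a>0$ we have $x-ax^4\le a^{-1/3}$. By (5), length $b$ therefore contributes at most
$$\widetilde O\big(S_b\beta_b^{-1/3}+\beta_bb^2E_b\big)=\widetilde O\big(S_b^{3/4}\sqrt b\,E_b^{1/4}\big)$$
to the regret. Since $b=T/N_b$ and $N_b\ge S_b$,
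$$S_b^{3/4}\sqrt b\,E_b^{1/4}\le\sqrt T\,S_b^{3/4}\big(n^{1/4}N_b^{-1/4}+\sqrt n\,N_b^{-3/8}\big)\le\sqrt T\big(n^{1/4}S_b^{1/2}+\sqrt n\,S_b^{3/8}\big).$$
Use $S_b\le2S$ and sum over the $H$ lengths. The non-spare rounds lose at most $1$, and the total failure probability is at most $0.01$. ∎

### C.2 Proof of the lower bound in Theorem 8

Use $S$ blocks of length $b=\lfloor T/S\rfloor\ge4n^4$, followed by zero losses. Let $\alpha=c_0S^{-1/8}$, where $c_0\le1/2$ is a small absolute constant. We first define unscaled losses $\zeta_t$, and we identify matrices with vectors in $\mathbb R^{n^2}$.

Under $P_0$, the losses $\zeta_t=\xi_t$ are independent standard Gaussian matrices. Under $P_1$, independently in each block,
$$\zeta_t=\xi_t-\big(1-\sqrt{1-\alpha^2}\big)\bar\xi+\frac\alpha{\sqrt b}\,\Theta .$$
Here $\bar\xi$ is the average of the $\xi_t$ over the block. The matrix $\Theta$ is the outer product of two independent uniform sign vectors.

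**The likelihood ratio in one block.** Fix a deterministic strategy. We may assume that its queries $z_t$ have unit Frobenius norm, since rescaling preserves information and replacing a zero query only adds information. Let $o_t=\langle z_t,\zeta_t\rangle$. After $j\le b$ observations, put
$$Y_j=b^{-1/2}\sum_{t\le j}o_tz_t,\qquad \Sigma_j=b^{-1}\sum_{t\le j}z_tz_t^\top,$$
so that $\operatorname{tr}\Sigma_j\le1$.

Let $\Xi=\Theta+\mathrm i\,\xi'$, where $\xi'$ is an independent standard Gaussian matrix. We claim that the likelihood ratio of these observations is
$$\Lambda_j=\mathbb E_\Xi\exp\Big(\alpha\,\Xi^\top Y_j-\frac{\alpha^2}2\,\Xi^\top \Sigma_j\,\Xi\Big), \tag{6}$$
where transposes involve no complex conjugation.

First take fixed queries, and let $M$ have rows $\alpha z_t/\sqrt b$. Given $\Theta$, the observations have law $\mathcal N(M\Theta,\,I-MM^\top)$. With $\phi$ the standard Gaussian density, their density is $\mathbb E_{\xi'}\phi(o-M\Xi)$, as comparing Fourier transforms shows. Fubini's theorem applies because $\|M\|_{\rm op}<1$. Dividing by $\phi(o)$ and averaging over $\Theta$ gives (6).

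For an adaptive strategy, each query is determined by earlier observations. Every conditional density is then the same as for the corresponding fixed queries, so (6) still holds.

**Cancellation up to third order.** Put $a=\Xi^\top Y_j$, $v=\Xi^\top \Sigma_j\Xi$ and $\psi(r)=e^{ra-r^2v/2}$. The coefficient of $r^k$ in $\psi$ is a homogeneous polynomial of degree $k$ in $\Xi$.

The vector $\Xi$ is symmetric. Since $\Theta$ has identity covariance, $\mathbb E\,\Xi\Xi^\top=I-I=0$. The coefficients with $k=1,2,3$ therefore have mean zero, and Taylor's theorem gives
$$|\Lambda_j-1|\le\frac{\alpha^4}{24}\sup_{0\le r\le\alpha}\mathbb E_\Xi|\psi^{(4)}(r)|,$$
where $\psi^{(4)}(r)=\big((a-rv)^4-6v(a-rv)^2+3v^2\big)\psi(r)$.

Khintchine's inequality, applied to both sign vectors, gives $\|a\|_{L^{16}}\le C|Y_j|$. Together with Minkowski's inequality, it also gives $\|v\|_{L^{16}}\le C$. Moreover,
$$|\psi(r)|^2\le\exp\big(2r\langle\Theta,Y_j\rangle+r^2\xi'^\top \Sigma_j\xi'\big).$$
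For an $n\times n$ matrix $Z$ with $|Z|<1$, replacing each sign vector by a Gaussian vector can only increase $\mathbb Ee^{\langle\Theta,Z\rangle}$. Hence
$$\mathbb Ee^{\langle\Theta,Z\rangle}\le\det(I-ZZ^\top)^{-1/2}\le(1-|Z|^2)^{-1/2}.$$
Also, $\mathbb Ee^{r^2\xi'^\top \Sigma_j\xi'}\le(1-2r^2)^{-1/2}$. It follows that $\mathbb E|\psi(r)|^2\le2$ when $|Y_j|\le1/(4\alpha)$. By Cauchy–Schwarz,
$$|\Lambda_j-1|\le C\alpha^4(1+|Y_j|)^4\qquad\text{whenever }|Y_j|\le\frac1{4\alpha}. \tag{7}$$
In particular, $\Lambda_j\le C$ in this range.

**Hellinger distance.** Let $F$ be the event that $\max_{j\le b}|Y_j|>1/(8\alpha)$. Under $P_0$ the $o_t$ are independent standard Gaussians. The Burkholder–Davis–Gundy inequality in Hilbert space gives
$$\mathbb E_0\max_j|Y_j|^8\le C\,\mathbb E_0\Big(b^{-1}\sum_to_t^2\Big)^4\le C.$$
Hence $P_0(F)\le C\alpha^8$.

To bound $P_1(F)$, consider the first $j$ at which $|Y_j|$ exceeds $1/(8\alpha)$. If $|Y_j|\le1/(4\alpha)$, then $\Lambda_j\le C$, so this case has $P_1$-probability at most $CP_0(F)$. Otherwise, $|\zeta_j|\ge|o_j|>\sqrt b/(8\alpha)$. Since $\mathbb E_1|\zeta_j|^8\le Cn^8$, a union bound gives this case probability at most $C\alpha^8n^8/b^3\le C\alpha^8$.

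Combining these estimates with (7),
$$\mathbb E_0\big(\sqrt{\Lambda_b}-1\big)^2\le\mathbb E_0\big[(\Lambda_b-1)^2\mathbf 1_{F^c}\big]+P_0(F)+P_1(F)\le C\alpha^8 .$$
This holds for every strategy, and the blocks are independent. It therefore holds in each block conditionally on all earlier feedback. The Hellinger affinity of the two full feedback laws is thus at least $(1-C\alpha^8)^S\ge1-Cc_0^8$. For small $c_0$, their total variation distance is at most $0.08$.

**Scaling and the comparator's profit.** Let $\rho=2\sqrt n+1+\sqrt{2\log(100T)}$. Set $\ell_t=\zeta_t/\rho$ if $\|\zeta_t\|_{\rm op}\le\rho$, and $\ell_t=0$ otherwise.

Under either distribution, the Gaussian part of $\zeta_t$ has independent entries of a common variance at most one. The rank-one part has operator norm at most $\alpha n/\sqrt b\le1$. A standard Gaussian matrix satisfies $\Pr(\|\xi\|_{\rm op}>2\sqrt n+x)\le e^{-x^2/2}$, so the probability of any truncation is at most $0.01$.

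Both distributions are now admissible, and $P_0$ is fair. Their feedback laws are within total variation distance $0.1$.

Under $P_1$, consider the comparator that plays $-\Theta/n$ in each block. It has nuclear norm one. Before truncation, its total profit is $S\alpha n\sqrt b/\rho$ plus a centered Gaussian variable. After truncation, it therefore earns at least $S\alpha n\sqrt b/\rho$ with probability at least $0.49$. Lemma 5 gives
$$\mathcal R_{S,T}\ge\frac{S\alpha n\sqrt b}{10\rho}\ge\frac{c\,S^{3/8}\,n\sqrt T}{\sqrt n+\sqrt{\log T}}=\widetilde\Omega\big(S^{3/8}\sqrt{nT}\big).\qquad∎$$
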